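# The Shallow Loaded Dice Roller: Depth–Entropy Tradeoffs for Exact Discrete Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fast Loaded Dice Roller (FLDR) samples a distribution $p$ with $n$ outcomes and least common denominator $m$ using a tree of depth $\lceil\log m\rceil$ and fewer than $H(p)+6$ fair bits on average. This paper studies how far that depth can be reduced. With $N=n\log m$, we prove that:

1. every depth $D\ge\max\{\log(1/p_{\min}),\log N\}+O(1)$ admits an exact sampler using at most $H(p)+2+O(2^{-D}N\log N)$ bits on average;
2. for fixed $n$ and $D\le(\log m)/(n+1)$, the last term is optimal up to a constant factor on explicit distributions; and
3. for fixed $r$ and probabilities bounded below by a constant, the least depth achievable with $r$ nested rejection loops is $\log\log m+\log^{(r)}m-\log^{(r+1)}m+O(1)$, with FLDR as the case $r=1$.

In particular, there is a nearly fair coin for which $H(p)+2+\varepsilon$ bits can be achieved at depth $\Theta(\log\log m)$ for any fixed $\varepsilon>0$, while $H(p)+2$ bits require depth $\Theta(\log m)$.

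## 1 INTRODUCTION

To roll a loaded die, we are given coprime positive integers $a_1,\dots,a_n$ with sum $m$ and must turn independent fair bits into an output that equals $i$ with probability exactly $p_i=a_i/m$. Knuth and Yao (1976) represent such a procedure as a walk down a binary tree. They show that the best tree has *toll* below 2, where the toll is the expected number of bits minus the Shannon entropy $H(p)$.

Stored finitely with back-edges, this optimal tree can have depth $m-1$ (Saad et al., 2020b). The Fast Loaded Dice Roller of Saad et al. (2020a) lowers the depth to $k=\lceil\log m\rceil$ at a toll below 6. The closest later work is that of Draper and Saad (2025). Their amplified version has toll $2+O((D-k)2^{k-D})$ at depth $D>k$ and toll below 2 at depth $2k$, and they prove that $2k$ is minimal within their family. All of these samplers have depth at least $\log m$.

This paper shows that the depth can be exponentially smaller when no outcome is very rare, and it determines the price in entropy when $n$ is fixed. The samplers replace the dyadic proposal of FLDR by proposals that are themselves generated by rejection. The entropy lower bounds apply to all trees with back-edges. For the coin $p=(\frac{m+1}{2m},\frac{m-1}{2m})$ with $m$ large and odd, the results are as follows.

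| Requirement | Least depth | Reference |
|---|---|---|
| Entropy-optimal ($m$ prime with primitive root 2) | $m-1$ | Saad et al. (2020b) |
| Toll $\le2$ | $\Theta(\log m)$ | Thm. 3.3; Draper and Saad (2025) |
| Toll $\le2+\varepsilon$, for $m^{-1/6}\le\varepsilon\le4$ | $\log\log m+\log\log\log m+\log\frac1\varepsilon+O(1)$ | Cor. 5.5 |
| Any toll | $\log\log m+O(1)$ | Cor. 5.4 |

Other work bounds different resources. Zhou et al. (2012) determine the number of nodes needed for a rational coin, and Draper and Saad (2026) bound the memory needed for small amortized loss over many samples. Redrawing only some of the random bits is also the idea behind partial rejection sampling (Guo et al., 2019), in a different setting. To our knowledge, neither the depth–entropy tradeoff nor the nesting hierarchy has appeared before.

Section 2 fixes the model. Section 3 proves the entropy lower bounds. Section 4 determines the depth achievable with $r$ nested loops. Section 5 constructs the Shallow Loaded Dice Roller and combines the upper and lower bounds.

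## 2 PRELIMINARIES

**Notation.** Logarithms are binary, and $\log^{(r)}$ is the $r$-fold iterate, with $\log^{(0)}x=x$. We assume $n\ge2$. Unless stated otherwise, $m$ is the least common denominator of $p$. We write $K=\log m$, $N=nK$, and $p_{\min}=\min_ip_i$.

**Discrete distribution generating trees.** A *tree* is a finite full binary tree in which each leaf carries either an outcome or a back-edge to an internal node. A walk starts at the root, at level 0, and spends one fair bit at each internal node to choose a child. It follows back-edges for free and stops at an outcome. We require it to stop almost surely. The number of bits spent is $L$, and the *depth* is the largest level of a leaf.

A distribution whose entries are multiples of $2^{-s}$ has a *Knuth–Yao tree* of depth at most $s$ with no back-edges. It has one leaf $i$ at level $j$ exactly when the $j$th binary digit of the $i$th probability is 1.

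**Definition 2.1.** A tree is *nested* if each back-edge points to an ancestor of its leaf. Its *heads* are the root and the targets of back-edges. Its *nesting number* is the largest number of heads on a path from the root to a leaf.

A nested tree of depth $D$ keeps a stack of at most $D$ flips, and it rejects by discarding the most recent ones. FLDR always discards the whole stack, so its nesting number is 1. A *pass* is the part of a walk from the root until it stops or returns to the root.

**Example 2.2.** Let the two children of the root be the FLDR trees for the weights $(6,8,1)$ and $(5,6,2)$, and send the third outcome of each back to the root. A pass returns 1 with probability $\frac12(\frac6{15}+\frac5{13})=\frac{153}{390}$ and returns 2 with probability $\frac{194}{390}$. This tree samples $(\frac{153}{347},\frac{194}{347})$ at depth 5. FLDR needs depth 9, and the entropy-optimal tree needs depth 346.

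We use two known results.

**Theorem 2.3** (Zhou et al., 2012, Thm. 2, for $n=2$; Skomra, 2021, Thm. 1.3). *The absorption probabilities of a Markov chain with $S$ transient states and transition probabilities in $\{0,\frac12,1\}$ have a common denominator at most $2^S$. Hence any tree for $p$ has at least $K$ internal nodes.*

**Theorem 2.4** (Draper and Saad, 2025, Thm. 6). *Every $p$ has a tree with toll below 2, depth at most $2\lceil K\rceil$, $O(N)$ nodes, and all back-edges pointing to the root.*

A tree of depth $D$ reaches each leaf with probability at least $2^{-D}$ and has fewer than $2^D$ internal nodes. Therefore
$$D\ge\max\{\log(1/p_{\min}),\ \log\log m\}.\tag{1}$$

We also need the estimate behind the Knuth–Yao bound. For $0<x\le1$, put $y=2^{\lceil\log(1/x)\rceil}x\in[1,2)$. Then
$$\sum_{j\ge0}\min(x,2^{-j})=x\Big(\log\frac1x+\log y+\frac2y\Big)\le x\log\frac1x+2x,\tag{2}$$
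with equality when $x$ is a power of $1/2$.

## 3 COMPLEXITY OF NEAR-OPTIMAL SAMPLING

In this section, back-edges may point to any internal node. Two properties limit a shallow tree: it cannot postpone an outcome for long, and it must be wide.

**Lemma 3.1.** *For a tree of depth at most $D$ that samples $p$, let $F_i(j)$ be the probability of returning $i$ within $j$ flips. Then $p_i-F_i(j)$ is either zero or at least $2^{-j-D}$.*

*Proof.* Suppose some walk returns $i$ after $u>j$ flips. Let $v_s$ be its position after $s$ flips, with any back-edge already followed. We may descend directly to $v_s$ and then copy the rest of the walk. This returns $i$ after
$$u_s=\operatorname{level}(v_s)+u-s$$
flips. We have $u_0=u$ and $u_u\le D$. Also $u_{s+1}\ge u_s-D$, since internal nodes have level at most $D-1$. The first $u_s$ that is at most $j+D$ therefore exceeds $j$. The corresponding walk has probability at least $2^{-j-D}$. ∎

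Let $I_j$ be the number of internal nodes at level $j$. Each is reached by its own string of $j$ bits, so
$$\Pr[L>j]\ge I_j2^{-j}.\tag{3}$$

**Lemma 3.2.** *Let a tree have depth at most $D$ and $S$ internal nodes. If $b\ge1$ and $S'=S-bD\ge(6b)^4$, then*
$$X_b:=\sum_j\max(I_j-b,0)\,2^{-j}\ \ge\ \frac{S'\log S'}{24\cdot2^D}.$$

The proof is in Appendix A. Together, the lemmas show that distributions near the cheapest ones are expensive for shallow trees.

**Theorem 3.3.** *Fix a distribution $\pi$ whose $n$ entries are powers of $1/2$. There are $c,m_0>0$, depending only on $\pi$, with the following property. Suppose $p$ has least common denominator $m\ge m_0$ and $0<|p_i-\pi_i|<1/m$ for all $i$. If $D\le K/(n+1)$, then every tree for $p$ of depth at most $D$ satisfies*
$$\mathbb E[L]\ge H(p)+2+c\,\frac{\log m\,\log\log m}{2^D}.$$

Such a $p$ exists for every large prime $m$: round the non-integers $m\pi_i$ up or down so that their sum stays $m$. For $n=2$, the coin in Section 1 qualifies for every large odd $m$.

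*Proof.* Let $j\le K-D$. Both $F_i(j)$ and $\pi_i$ are multiples of $\min(\pi_i,2^{-j})$, which is at least $1/m$ for large $m$. Since $F_i(j)\le p_i<\pi_i+1/m$, we get $F_i(j)\le\pi_i$. Equality would give $0<p_i-F_i(j)<1/m\le2^{-j-D}$, contrary to Lemma 3.1. Hence $\pi_i-F_i(j)\ge\min(\pi_i,2^{-j})$, and
$$\Pr[L>j]=\sum_i(\pi_i-F_i(j))\ \ge\ A_j:=\sum_i\min(\pi_i,2^{-j}).$$
As $A_j\le n2^{-j}$, combining this with (3) gives
$$\Pr[L>j]\ge A_j+\max(I_j-n,0)2^{-j}\qquad(j\le K-D).$$
This range includes every level of the tree, because $D\le K/3$.

By (2), $\sum_{j\ge0}A_j=H(\pi)+2$. The terms with $j>K-D$ total at most $2n2^{D-K}$, and $|H(p)-H(\pi)|=O(1/m)$. Summing over $j$ therefore yields
$$\mathbb E[L]\ge H(p)+2+X_n-O(2^{-D}).$$
By Thm. 2.3, $S-nD\ge K/(n+1)$. Lemma 3.2 gives $X_n=\Omega(2^{-D}K\log K)$, which absorbs the error term for large $m$. ∎

When $n$ grows, the worst-case excess over 2 grows with it. The next result is also proved in Appendix A.

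**Proposition 3.4.** *For each $C\ge1$ there is $c>0$ such that the following holds for all $n\ge2$, primes $m$, and integers $D$ with $\log N+C\le D\le cK$. Some $p$ with $n$ outcomes, denominator $m$, and $p_{\min}\ge2^{C-D}$ has toll at least $2+cN/2^D$ in every tree of depth at most $D$.*

## 4 NESTED REJECTION SAMPLING

We now set entropy aside and ask how much depth each additional rejection loop saves.

**Theorem 4.1.** *Fix $r\ge1$ and $\delta>0$. For every $p$ with $p_{\min}\ge\delta$ and sufficiently large $m$, the least depth of a nested tree for $p$ with nesting number at most $r$ is*
$$\log\log m+\log^{(r)}m-\log^{(r+1)}m+O_{r,\delta}(1).$$
*The lower bound holds without the assumption on $p_{\min}$.*

Up to additive constants, one loop needs depth $\log m$ and two loops need $2\log\log m-\log\log\log m$. Every further loop helps, and no fixed number of loops reaches $\log\log m+O(1)$.

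*Proof.* Let $\varphi_r(x)=\log^{(r-1)}x/\log^{(r)}x$. This function is eventually increasing, changes by a bounded factor when $x$ does, and satisfies $\varphi_{r+1}(m)=\varphi_r(K)$. We must show that the least value of $2^D$ is $\Theta(\varphi_r(m)\log m)$. Both directions use induction on $r$.

*Lower bound.* The constants here do not depend on the number of outcomes. For $r=1$, the probabilities in one pass are multiples of $2^{-D}$. Conditioning on stopping gives $m\le2^D$, as required.

Now let the nesting number be at most $r+1$, and let $v$ range over the topmost heads other than the root. Their subtrees are disjoint, so their depths $d_v$ satisfy $\sum_v2^{d_v}\le2^D$. Any back-edge leaving one of these subtrees points to the root, and we regard it as an extra outcome. Each subtree is then a nested tree with nesting number at most $r$. Let $M_v$ be the least common denominator of its output distribution.

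The probabilities in one pass of the whole tree have common denominator $2^D\operatorname{lcm}_vM_v$. Conditioning on stopping gives
$$K\le D+\log\operatorname{lcm}_vM_v.$$
If $D>K/4$, the claim holds for large $m$, so assume $D\le K/4$. The least common multiple of the positive integers up to $x$ is at most $3^x$ (Hanson, 1972). The values $M_v\le K/8$ thus contribute at most $K/4$ to the last logarithm, and
$$\sum_{v:\,M_v>K/8}\log M_v\ge K/2.$$
For large $m$, the induction hypothesis applies to each subtree in this sum. Hence
$$2^D\ge\sum_{v:\,M_v>K/8}\Omega\big(\varphi_r(M_v)\log M_v\big)=\Omega\big(K\varphi_r(K)\big).$$

*Upper bound.* Here $m$ may be any common denominator. FLDR settles $r=1$.

For the step to $r+1$, choose a power of two $s\in[K/\log K,\,2K/\log K)$. For large $m$, the prime number theorem provides distinct primes $\ell_1,\dots,\ell_s\in[K,4K]$. Their product $\Lambda$ is at least $K^s\ge m$. Set
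$$g=\lceil8/\delta^2\rceil,\qquad W=sg\Lambda,\qquad q_i=\lfloor W/(2m)\rfloor\,a_i/W.$$
Then $q_i\ge\delta/4$ and $\sum_iq_i\le1/2$.

For each $i$, partial fractions give $sq_i=y_{1i}+\dots+y_{si}$, where $y_{bi}$ is an integer multiple of $1/(g\ell_b)$. We may move any multiple of $1/g$ from one term to the next. Doing so from left to right, we arrange that the sum of the first $b$ terms is within $1/(2g)$ of $bq_i$ for every $b$. Then $|y_{bi}-q_i|\le1/g$.

Put $y_{b0}=1-\sum_{i\ge1}y_{bi}$. Since $n\le1/\delta$, each vector $(y_{b0},\dots,y_{bn})$ is a distribution with entries at least $\delta/8$. It has common denominator $g\ell_b=\Theta(K)$. By induction, it has a tree with nesting number at most $r$ whose depth $d$ satisfies $2^d=O(\varphi_r(K)\log K)$.

Choose one of these $s$ trees with $\log s$ fair bits, and send outcome 0 to the root. A pass returns $i$ with probability $q_i$, which is proportional to $a_i$, so the tree samples $p$. Its nesting number is at most $r+1$, and $2^D=O(s\varphi_r(K)\log K)=O(K\varphi_r(K))$. ∎

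## 5 SHALLOW LOADED DICE ROLLER

The construction in Section 4 loses a constant in depth for each loop, so iterating it does not match Section 3. To avoid this loss, we let the rejection probabilities themselves produce coprime denominators, much as in Euclid's proof that there are infinitely many primes.

**Lemma 5.1.** *For every $d\ge32$ there is an integer $Q_d$, with $\log Q_d=\Omega(2^d)$, having the following property. For each multiple $x$ of $1/Q_d$ in $[\frac18,\frac78]$, some nested tree of depth at most $d$ returns 1 with probability $x$ and has $\mathbb E[L]\le2d$.*

*Proof.* Define
$$g_d=2^{\lfloor d/4\rfloor},\qquad e(d)=\max\{32,\lceil d/2\rceil\},\qquad\eta_d=\frac1{16}+2\sum_{32\le j<d}\frac1{g_j}\le\frac18.$$
We construct odd integers $\ell_d$ by induction. Writing $Q_d=g_d\ell_d$ and $\Lambda_d=\prod_{e(d)\le i<d}\ell_i$, we maintain two properties.

- **(a)** $\gcd(\ell_d,\Lambda_d)=1$ and $Q_d\ge2^{d-1}\Lambda_d$.
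- **(b)** For each multiple $x$ of $1/Q_d$ in $[\eta_d,1-\eta_d]$, there is a nested tree $G_d(x)$ with depth at most $d$ and $\mathbb E[L]\le2d$. It returns 1 with probability $x$, a spare symbol $*$ with probability $\Lambda_d/Q_d$, and 0 otherwise.

Fix $d$ and write $e=e(d)$. When $d=32$, the ranges $e\le i<d$ below are empty, which gives the base case. Since $e(\cdot)$ is nondecreasing, (a) implies that $\ell_e,\dots,\ell_{d-1}$ are pairwise coprime.

*The tree.* Let $U_e$ be the Knuth–Yao tree that gives the labels $1$, $*$, "restart", and $0$ the probabilities
$$(z,\ 1,\ \rho,\ 2^e-z-1-\rho)/2^e.$$
For $e\le i<d$, let $U_{i+1}$ have the two subtrees $U_i$ and $G_i(x_i)$, with $*$ relabeled "restart" in $G_i(x_i)$. The integers $z,\rho$ and the values $x_i$ are chosen below. Obtain $G_d(x)$ from $U_d$ by turning each "restart" into a back-edge to the root.

This tree is nested and has depth at most $d$. A pass enters $G_i(x_i)$ with probability $2^{i-d}$ and enters $U_e$ with probability $2^{e-d}$.

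*The denominator.* A pass restarts with probability $\beta=R/2^d$, where
$$R=\rho+\sum_{e\le i<d}\frac{2^i\Lambda_i}{g_i\ell_i}.$$
This does not depend on $z$ or the $x_i$. Define $Q_d=\Lambda_d(2^d-R)$, which is an integer because $g_i$ divides $2^i$. Since $\Lambda_d$ is odd, we can choose $0\le\rho<2g_d$ so that $Q_d\equiv g_d\pmod{2g_d}$. Then $\ell_d=Q_d/g_d$ is odd.

For $e\le i<d$,
$$Q_d\equiv-(2^i/g_i)\,\Lambda_i\,(\Lambda_d/\ell_i)\pmod{\ell_i},$$
and each factor on the right is coprime to $\ell_i$. Also, (a) at the earlier indices gives $R<2g_d+2(d-e)\le3g_d$. Thus $\beta\le1/g_d\le1/(2d)$, and (a) holds at $d$. The final probability of $*$ is $2^{-d}/(1-\beta)=\Lambda_d/Q_d$, as required.

*The numerator.* A pass must return 1 with probability $\theta_d=x(1-\beta)$. Working downward, we choose $x_i$ and the probability $\theta_i=2\theta_{i+1}-x_i$ required of $U_i$. With $P_i=\prod_{e\le j<i}\ell_j$, we keep $2^i\theta_iP_i$ an integer. This holds at $i=d$, where its value is $xQ_d$.

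If $x_i=u/Q_i$, then
$$\ell_i\cdot2^i\theta_iP_i=2^{i+1}\theta_{i+1}P_{i+1}-(2^i/g_i)P_i\,u.$$
The coefficient of $u$ is coprime to $\ell_i$. The right side is therefore divisible by $\ell_i$ for one residue class of $u$ modulo $\ell_i$, and the corresponding values of $x_i$ are spaced $1/g_i$ apart. Choose one within $1/g_i$ of $\theta_{i+1}$. Then $|\theta_i-\theta_{i+1}|\le1/g_i$ as well.

Consequently, $x_i$ and $\theta_i$ differ from $x$ by at most
$$\beta+\sum_{i\le j<d}1/g_j\le\eta_d-\eta_i.$$
So $G_i(x_i)$ exists. Finally, $z=2^e\theta_e$ is an integer in $[0,\frac{15}{16}2^e]$, and $1+\rho\le2g_d\le2^e/16$. So $U_e$ exists too.

*The cost.* A pass through $G_i(x_i)$ costs at most $(d-i)+2i\le2d-1$ bits on average. A pass through $U_e$ costs at most $d$. Hence $\mathbb E[L]\le(2d-1)/(1-\beta)\le2d$, which completes (b).

*The growth.* By (a), $\log\ell_d\ge1+\sum_{e(d)\le i<d}\log\ell_i$. Thus $\mu_d=\min_{32\le i\le d}2^{-i}\log\ell_i$ satisfies $\mu_{32}>0$ and
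$$\mu_d\ge(1-2^{e(d)-d})\mu_{d-1}\qquad(d>32).$$
The numbers $2^{e(d)-d}$ are at most $1/2$ and have finite sum. Hence $\inf_d\mu_d>0$. ∎

Appendix A combines these coins into a shallow sampler for any distribution.

**Proposition 5.2.** *There is an absolute integer $C_0\ge0$ such that the following holds. Every $p$ with $n$ positive entries and a common denominator $m$, not necessarily least, has a nested tree of depth at most*
$$\max\{\log(1/p_{\min}),\ \log(n\log m)\}+C_0,$$
*with $O(n\log m)$ nodes and $\mathbb E[L]=O(\log(n\log m))$.*

This sampler may waste many bits, so the Shallow Loaded Dice Roller calls it only rarely. Write $\lfloor x\rfloor_j=2^{-j}\lfloor2^jx\rfloor$.

> **Algorithm 1: Shallow Loaded Dice Roller at depth $D$ (sketch)**
>
> 1. Set $h=\lceil\log4N\rceil+C_0$, $\ t=D-h$, $\ s=t+\lceil\log2n\rceil$, and $w=2^{C_0-D}$.
> 2. Choose multiples $q_i$ of $2^{-s}$ with $\lfloor p_i-w\rfloor_t\le q_i\le\lfloor p_i-w\rfloor_s$ and $\sum_iq_i=1-2^{-t}$.
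> 3. Draw $i$ from the Knuth–Yao tree for $(q_1,\dots,q_n,2^{-t})$. If $i\le n$, return $i$.
> 4. Otherwise return a sample from $p'=2^t(p-q)$, using Prop. 5.2.

**Theorem 5.3.** *There is an absolute constant $C$ such that, for every $p$ and every integer $D\ge\max\{\log(1/p_{\min}),\log N\}+C$, some nested tree for $p$ has depth at most $D$, $O(N)$ nodes, and*
$$\mathbb E[L]\le H(p)+2+C\,\frac{N\log N}{2^D}.$$

*Proof.* If $D\ge2\lceil K\rceil$, apply Thm. 2.4. Otherwise $nD=O(N)$, and we use Alg. 1. Taking $C\ge C_0+4$ ensures $t\ge1$ and $p_i>w$.

Since $nw\le2^{-t}/4$ and $n2^{-s}\le2^{-t}/2$, the upper limits in Step 2 sum to more than $1-2^{-t}$. The lower limits sum to a multiple of $2^{-t}$ that is less than 1. The $q_i$ can therefore be chosen, and the output distribution is $q+2^{-t}p'=p$.

The distribution $p'$ has entries at least $2^tw=2^{C_0-h}$ and common denominator $m2^{s-t}\le4nm\le m^4$. By Prop. 5.2, its tree has depth at most $h$, $O(N)$ nodes, and expected cost $O(\log N)$. It is attached at a single leaf at level $t$. The tree in Step 3 has depth at most $s\le D$ and $O(nD)$ nodes. This proves the depth and size bounds.

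Let $L_0$ count the bits spent in Step 3. For $j\ge t$,
$$\Pr[L_0>j]=\sum_i(q_i-\lfloor q_i\rfloor_j)\le\sum_i\min(p_i,2^{-j}).$$
For $j<t$, we have $\lfloor q_i\rfloor_j=\lfloor p_i-w\rfloor_j$, so
$$\Pr[L_0>j]=\sum_i(p_i-\lfloor p_i-w\rfloor_j)\le nw+\sum_i\min(p_i,2^{-j}).$$
By (2), $\mathbb E[L_0]\le H(p)+2+nwt$, and $nwt=O(N/2^D)$. Step 4 adds $O(2^{-t}\log N)=O(2^{-D}N\log N)$. ∎

For fixed $n$, this excess matches Thm. 3.3 up to a constant factor. For arbitrary $n$, it is within a factor $O(\log N)$ of Prop. 3.4 in the range covered there. The bounds also determine the depth needed for FLDR's guarantee of toll 6, one distribution at a time.

**Corollary 5.4.** *Fix $n$ and $\tau>2$. For every $p$ with $n$ outcomes and sufficiently large $m$, the least depth of a tree with toll at most $\tau$ is*
$$\max\{\log(1/p_{\min}),\ \log\log m+\log\log\log m\}+O_{n,\tau}(1).$$
*With no restriction on the toll, it is $\max\{\log(1/p_{\min}),\log\log m\}+O_n(1)$.*

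*Proof.* The upper bounds follow from Thm. 5.3 and Prop. 5.2. In view of (1), it remains to show that toll at most $\tau$ forces $2^D=\Omega(K\log K)$. This is clear if $D>K/2$. Otherwise Thm. 2.3, Lemma 3.2, and (3) give
$$\log n+\tau\ge\mathbb E[L]\ge X_1=\Omega(2^{-D}K\log K).\qquad∎$$

**Corollary 5.5.** *Let $p$ be as in Thm. 3.3, with $m$ sufficiently large. For $m^{-1/(2n+2)}\le\varepsilon\le4$, the least depth with toll at most $2+\varepsilon$ is*
$$\log\log m+\log\log\log m+\log(1/\varepsilon)+O_\pi(1).$$
*The least depth with toll at most 2 lies between $(\log m)/(n+1)$ and $2\lceil\log m\rceil$.*

*Proof.* For large $m$, the displayed depth is below $K/(n+1)$, so Thms. 3.3 and 5.3 give the first claim. Thms. 3.3 and 2.4 give the second. ∎

## 6 CONCLUSION

For distributions whose probabilities are bounded below, the logarithmic depth of FLDR comes from using a single rejection loop. A second loop makes the depth doubly logarithmic. With unrestricted nesting, doubly logarithmic depth is compatible with any fixed toll above 2, while toll 2 itself can require logarithmic depth.

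These results are asymptotic. The additive constants are large, and we claim no practical speedup. When $n$ grows, a factor of $\log N$ remains between our upper and lower bounds on the excess toll.

## A PROOFS

**Proof of Lemma 3.2.** We have $\sum_{j<D}(I_j-b)=S'$ and $\sum_{h\ge1}2^{-h/2}<3$. So some level $j=D-h$ satisfies $I_j-b\ge(S'/3)2^{-h/2}$, that is,
$$(I_j-b)2^{-j}\ge(S'/3)2^{h/2-D}.$$
If $2^h\ge S'$, this term alone is at least $(S')^{3/2}/(3\cdot2^D)$, which suffices.

Otherwise $I_j\ge\sqrt{S'}/3$. For each integer $0\le s\le\log(I_j/(2b))$, we have $s<j$ and $I_{j-s}\ge2^{-s}I_j\ge2b$. Level $j-s$ then contributes at least $I_j2^{-j}/2\ge S'/(6\cdot2^D)$ to $X_b$. The number of such $s$ is at least $\log(\sqrt{S'}/(6b))\ge\frac14\log S'$. ∎

**Proof of Proposition 3.4.** Implied constants may depend on $C$ but not on $c$. For small $c$, the hypothesis forces $K$ to be large and $D\le K/2$. Put $w=2^{C-D}$, so that $nw\le1/K$. Let $a_2,\dots,a_n$ range over the integers in $[wm,2wm]$, and let $a_1\ge m/2$ be the remaining weight. This gives at least $m^{(n-1)/2}\ge2^{N/4}$ distributions.

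We use a Shannon-style counting argument. Choose $p$ in this family whose minimum number $S$ of internal nodes is largest. Trees with at most $S$ internal nodes produce at most $(S+n)^{2S}$ distributions, and $S\ge n-1$. Hence $S\log S=\Omega(N)$. Since $m$ is prime, Thm. 2.3 also gives $S\ge K\ge2D$. By Lemma 3.2, every tree for $p$ of depth at most $D$ has $X_1=\Omega(N/2^D)$.

By (1), the actual depth $D'$ of such a tree satisfies $2^{-D'}\le2w$. Every level below $D'$ contains an internal node, so (3) gives $\mathbb E[L]\ge2-4w+X_1$. Meanwhile,
$$H(p)\le2nwD+(1-p_1)\log e=O(nD/2^D).$$
The toll is therefore at least $2+(\Omega(N)-O(nD))/2^D$. Since $nD\le cN$, a sufficiently small $c$ proves the claim. ∎

**Proof of Proposition 5.2.** Let $M=8m$.

*Balanced coins.* Let $x=u/v\in[\frac13,\frac23]$ with $v\le3M$. Take the least $d\ge32$ with $Q_d\ge12M$, so that $d\le\log\log M+O(1)$. As in Draper and Saad (2025), we scale the weights by an integer, here $f=\lfloor Q_d/v\rfloor$. Both $fu/Q_d$ and $f(v-u)/Q_d$ lie in $[\frac14,\frac23]$.

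Place the two corresponding trees from Lemma 5.1 under a new root. Outcome 1 means heads in the first tree and tails in the second, and all other outcomes return to the root. A pass stops with probability $fv/(2Q_d)\ge3/8$, and the final probability of heads is $x$. The tree has depth at most $d+1$, $O(\log M)$ nodes, and expected cost $O(d)$.

*Biased coins.* Let $y=a/b\in(0,\frac12]$ with $b\le M$. Choose $h\ge2$ so that
$$x=2^{1-h}(1-y)/y=\frac{b-a}{2^{h-1}a}\in(\tfrac13,\tfrac23].$$
Then $2^h<6/y$, and the displayed denominator is less than $3M$.

Under a new root, let the left subtree be a path with one leaf "heads" at level $h$ and all other leaves returning to the root. Let the right subtree be the balanced coin for $x$, with its heads relabeled "tails" and its tails returning to the root.

A pass gives heads with probability $2^{-h}$ and tails with probability $x/2=2^{-h}(1-y)/y>1/6$. The final probability of heads is thus $y$. The tree has depth at most $\max\{\log(1/y),\log\log M\}+O(1)$ and $O(\log M)$ nodes. A visit to the path costs at most two bits on average, so the expected total cost is $O(\log\log M)$.

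*Dice.* Set $j_i=\lceil\log(2/(p_i+1/n))\rceil$. Then $\sum_i2^{-j_i}\le1$ and $2^{j_i}<\min(4n,4/p_i)$. Build the Knuth–Yao tree with probabilities $2^{-j_i}$, and send any remaining probability to the root. This tree has $O(n)$ nodes.

At leaf $i$, attach the coin with bias $y_i=2^{j_i}p_i/8<1/2$, whose denominator divides $M$. Heads returns $i$, and tails returns to the root. A pass returns $i$ with probability $p_i/8$, so the output distribution is $p$ and the expected number of passes is 8.

The branch for $i$ has depth at most
$$j_i+\max\{\log(1/y_i),\log\log M\}+O(1)\le\max\{\log(1/p_i),\log(n\log m)\}+O(1).$$
There are $O(n\log m)$ nodes, and each pass costs $O(\log n+\log\log M)$ bits on average. Every back-edge introduced points to an ancestor, so the tree is nested. ∎
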